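# A short convergence proof for the discretization of generalized semi-infinite programs with coupling equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zingler, Lipow and Mitsos solve generalized semi-infinite programs with coupling equality constraints by letting discretization points move with the upper-level variables. We give a short, self-contained convergence proof for their algorithm under their hypotheses: compact host sets, continuous data, a lower-level Slater condition, and uniformly controlled movement of the discretization points. One continuity estimate, applied twice, shows that every point violating the usual relaxed constraint has a neighborhood that is visited at most once. Hence every returned point and every accumulation point solves the relaxed problem globally and attains the infimum of the original problem. The published theorem also asserts that these points are feasible in the original problem. We show by example that this assertion can fail, and we prove it when the Slater condition also covers infeasible points whose objective value equals the infimum.

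**Keywords** Generalized Semi-Infinite Programming · Equality Constraints · Adaptive Discretization · Convergence · Global Optimization

## 1 Introduction

The subject of this note is the generalized semi-infinite program (GSIP)

$$
\min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le 0,\quad \forall y\in\mathcal Y(x). \tag{GSIP-eq}
$$

Its lower-level feasible set depends on $x$ through equations and inequalities:

$$
\mathcal S(x):=\{y\in\bar{\mathcal Y}\mid h^{eq}(x,y)=0\},\qquad
\mathcal Y(x):=\{y\in\mathcal S(x)\mid h^{ineq}(x,y)\le 0\}.
$$

**Assumption 1** The sets $\mathcal X\subset\mathbb R^{n_x}$ and $\bar{\mathcal Y}\subset\mathbb R^{n_y}$ are compact, $f$ is continuous on $\mathcal X$, and $g$, $h^{eq}$, $h^{ineq}$ are continuous on $\mathcal X\times\bar{\mathcal Y}$.

Adaptive discretization, which goes back to Blankenship and Falk [1], replaces the semi-infinite constraint by a growing finite collection of constraints. Mitsos and Tsoukalas [2] adapted it to coupling inequalities. Djelassi et al. [3] admitted coupling equalities that uniquely determine some of the lower-level variables. Zingler et al. [4] replaced uniqueness by local stability of $\mathcal S$. Their main result [4, Theorem 1] states that their algorithm detects infeasibility, returns a global solution, or generates iterates that accumulate only at global solutions.

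In this work, we simplify the proof of that result. The idea is to start from a point that has to be ruled out, rather than from the sequence of iterates. A violation of size $2\varepsilon$ at this point forces a violation greater than $\varepsilon$ at any nearby iterate. By the same estimate, the constraint generated at that iterate removes all nearby points.

The statement needs one correction. Under the hypotheses of [4], the points produced attain the infimum of (GSIP-eq) and solve its usual relaxation, but they can be infeasible in (GSIP-eq) itself. We prove the first two properties without any added hypothesis. We prove feasibility under a condition on the optimal level set, which holds exactly when the two problems have the same global solutions.

Section 2 reviews earlier arguments. Section 3 contains the proof, followed by examples showing the limits of the result.

We write $\mathcal B_r(z)$ for the closed ball of radius $r$ around $z$ in a fixed norm. The feasible set of (GSIP-eq) is $\mathcal F$, and points of $\mathcal X\setminus\mathcal F$ are called infeasible. We set $f^*:=\inf_{\mathcal F}f$, with $f^*=+\infty$ if $\mathcal F=\emptyset$.

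## 2 Existing convergence arguments for (G)SIP

### 2.1 Arguments without coupling equality constraints

For standard semi-infinite programs, the usual proof has two stages. First, the constraint violations are shown to vanish along a convergent subsequence of iterates. Then continuity of the lower-level value function gives feasibility of the limit. A concise version is due to Harwood et al. [5, Lemma 2].

The feasible set of a GSIP need not be closed [6], so discretization methods work with a relaxation [2, 3]. Harwood [7] showed that the lower bounds of [2] can fail to reach the infimum. He traced the failure to discretization points that do not maximize the violation of the relaxed constraint.

### 2.2 Arguments with coupling equality constraints

A fixed discretization point may violate the coupling equalities after an arbitrarily small change of $x$, so it must be allowed to move. For polynomial data, Hu and Nie [8] move it along a polynomial map. Their asymptotic result [8, Theorem 3.5] assumes that the value function is continuous at the accumulation point.

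The proof in [4], which names [9, Lemma 4.3] as its model, uses three lemmas. The first excludes a ball around an iterate. The second bounds the radii of these balls along a sequence. The third establishes the relaxation property through three auxiliary families of sets. A case distinction along a subsequence and a packing argument then show that the violations vanish. Feasibility of the limit is inferred from this, a step that needs a further semi-continuity argument not given there.

Below, both stages of the usual proof become instances of one inequality. No value function, sequence of violations, or packing argument is needed. The ingredients are classical. The first use of the inequality is the idea behind the lower semi-continuity part of Berge's maximum theorem [10]. The second is the familiar exclusion argument, as in [4, Lemma 1]. Arguing with a neighborhood of the point to be ruled out is in the spirit of the cutting-plane theory of Eaves and Zangwill [11]. Our proof invokes no result from these works.

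## 3 Convergence from a single estimate

As in [4], let

$$
G(x,y):=\min\{g(x,y),\,-h^{ineq}_1(x,y),\dots,-h^{ineq}_{n_{ineq}}(x,y)\}.
$$

We call $(x,y)$ a *violating pair* if $x\in\mathcal X$, $y\in\mathcal S(x)$ and $G(x,y)>0$. The last inequality means that $g(x,y)>0$ and $h^{ineq}(x,y)<0$. Therefore,

$$
(x,y)\text{ is a violating pair}\quad\Longrightarrow\quad y\in\mathcal Y(x)\ \text{ and }\ x\notin\mathcal F. \tag{1}
$$

The relaxed problem is

$$
\min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad G(x,y)\le0,\quad\forall y\in\mathcal S(x). \tag{GSIP-REL}
$$

Its feasible set $\mathcal R$ consists of the points of $\mathcal X$ that belong to no violating pair. By (1), $\mathcal F\subseteq\mathcal R$.

The Slater and stability hypotheses of [4] read as follows.

**Assumption 2** ([4, Assumption 4]) Every $x\in\mathcal X$ with $f(x)<f^*$ belongs to a violating pair. Equivalently, $f\ge f^*$ on $\mathcal R$.

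**Assumption 3** ([4, Assumption 3]) There is $\delta_x>0$ such that, for every infeasible $\hat x$ and every $\hat y\in\mathcal Y(\hat x)$, some $L>0$ satisfies $\mathcal S(x)\cap\mathcal B_{L\|x-\hat x\|}(\hat y)\neq\emptyset$ for all $x\in\mathcal B_{\delta_x}(\hat x)$.

The algorithm is parametrized by sets $\mathcal T(x,\hat x,\hat y)$, within which a discretization point $\hat y$ may move, and by validity regions $\mathcal U(\hat x,\hat y)$. For all $\hat x\in\mathcal X$ and $\hat y\in\mathcal Y(\hat x)$, the following is required in [4]:

- **P.1** $\mathcal T(\hat x,\hat x,\hat y)=\{\hat y\}$.
- **P.2** $\mathcal S(x)\cap\mathcal T(x,\hat x,\hat y)\ne\emptyset$ for all $x\in\mathcal U(\hat x,\hat y)$.
- **P.3** For every $\eta>0$ there is $\delta>0$, independent of $(\hat x,\hat y)$, such that $\|x-\hat x\|\le\delta$ implies $\mathcal T(x,\hat x,\hat y)\subseteq\mathcal B_\eta(\hat y)$.
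- **P.4** If $\hat x$ is infeasible, then $\mathcal U(\hat x,\hat y)\supseteq\mathcal B_{\delta_{\mathcal T}}(\hat x)$, where $\delta_{\mathcal T}>0$ is fixed.

In [4], **P.4** is stated without a label directly after **P.3**, and the independence of $\delta$ from $(\hat x,\hat y)$ is made explicit in the proof of Lemma 2. Assumption 3 serves to construct such sets: if one constant $L$ works for all pairs, one can take $\mathcal T=\mathcal B_{L\|x-\hat x\|}(\hat y)$ and $\mathcal U=\mathcal B_{\delta_x}(\hat x)$. Once $\mathcal T$ and $\mathcal U$ are given, we need neither Assumption 3 nor **P.1** separately.

### 3.1 Lower-bounding problem

A violating pair $(x^d,y^d)$ generates the constraint

$$
x\notin\mathcal U(x^d,y^d)\quad\text{or}\quad \exists\, w\in\mathcal S(x)\cap\mathcal T(x,x^d,y^d):\ G(x,w)\le0. \tag{$C_d$}
$$

For finitely many violating pairs indexed by $\mathcal D$, the lower-bounding problem of [4] is

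$$
\min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad (C_d),\quad\forall d\in\mathcal D. \tag{LBP-eq}
$$

**Lemma 1** *Given **P.2**, every $x\in\mathcal R$ is feasible in (LBP-eq).*

*Proof* If $x\in\mathcal U(x^d,y^d)$, then **P.2** provides $w\in\mathcal S(x)\cap\mathcal T(x,x^d,y^d)$, and $G(x,w)\le0$ because $x\in\mathcal R$. □

### 3.2 Lower-bounding algorithm

**Algorithm 1** ([4]) For $i=0,1,2,\dots$:

1. Set $\mathcal D=\{0,\dots,i-1\}$. If (LBP-eq) is infeasible, stop and report infeasibility. Otherwise, let $x^i$ be a global minimizer.
2. If $\mathcal Y(x^i)=\emptyset$, return $x^i$. Otherwise, let $y^i$ be a global maximizer of $G(x^i,\cdot)$ on $\mathcal Y(x^i)$.
3. If $G(x^i,y^i)\le0$, return $x^i$. Otherwise, store the violating pair $(x^i,y^i)$.

**Lemma 2** *Given Assumption 1 and **P.2**–**P.4**, every $\bar x\in\mathcal X\setminus\mathcal R$ has a neighborhood $\mathcal N$ with the following property: if $x^i\in\mathcal N$, then $x^i$ is not returned and no later iterate lies in $\mathcal N$.*

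*Proof* Take a violating pair $(\bar x,\bar y)$ and write $G(\bar x,\bar y)=2\varepsilon>0$. Since $G$ is uniformly continuous on $\mathcal X\times\bar{\mathcal Y}$, there is $\eta>0$ such that $G$ changes by less than $\varepsilon$ when each argument moves by at most $\eta$. For this $\eta$, choose $\delta\le\min\{\eta,\delta_{\mathcal T}\}$ as in **P.3**. By **P.4** and **P.3**, every violating pair $(\hat x,\hat y)$ and every $x\in\mathcal X\cap\mathcal B_\delta(\hat x)$ satisfy

$$
x\in\mathcal U(\hat x,\hat y)\quad\text{and}\quad G(x,w)>G(\hat x,\hat y)-\varepsilon,\quad\forall w\in\mathcal S(x)\cap\mathcal T(x,\hat x,\hat y). \tag{2}
$$

Let $\mathcal N:=\mathcal B_{\delta/2}(\bar x)$ and suppose that $x^i\in\mathcal N$.

First, apply (2) to the pair $(\bar x,\bar y)$ and the point $x^i$. Together with **P.2**, this gives $z\in\mathcal S(x^i)$ with $G(x^i,z)>\varepsilon$. By (1), $z\in\mathcal Y(x^i)$, so $G(x^i,y^i)\ge G(x^i,z)>\varepsilon$. Thus $x^i$ is not returned.

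Second, apply (2) to the pair $(x^i,y^i)$ and any $x\in\mathcal X\cap\mathcal N$, noting that $\|x-x^i\|\le\delta$. This gives $x\in\mathcal U(x^i,y^i)$ and $G(x,w)>0$ for all $w\in\mathcal S(x)\cap\mathcal T(x,x^i,y^i)$. Hence $x$ violates $(C_i)$ and cannot be a later iterate. □

**Theorem 1** *Given Assumptions 1 and 2 and **P.2**–**P.4**, Algorithm 1 either stops with a correct report that (GSIP-eq) is infeasible, returns a point, or generates an infinite sequence of iterates. Let $\bar x$ be the returned point or any accumulation point of that sequence.*

*(a) The point $\bar x$ is a global solution of (GSIP-REL), and $f(\bar x)=f^*$.*

*(b) The point $\bar x$ is a global solution of (GSIP-eq) if, in addition,*

$$
\text{every infeasible }x\text{ with }f(x)=f^*\text{ belongs to a violating pair.} \tag{3}
$$

*Proof* By Lemma 1, the feasible set of (LBP-eq) always contains $\mathcal R\supseteq\mathcal F$. Thus a report of infeasibility is correct, and every iterate satisfies $f(x^i)\le f^*$. By continuity, $f(\bar x)\le f^*$.

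By Lemma 2, a point outside $\mathcal R$ is neither returned nor an accumulation point, so $\bar x\in\mathcal R$. Since $f\ge f^*$ on $\mathcal R$ by Assumption 2, (a) follows. Under (3), a point of $\mathcal R$ with objective value $f^*$ lies in $\mathcal F$, which gives (b). □

In particular, infeasibility is always detected finitely. Otherwise, compactness of $\mathcal X$ would provide a point $\bar x$ as in the theorem, with $f(\bar x)=+\infty$.

**Remark 1** Under Assumption 2, the global solutions of (GSIP-REL) and (GSIP-eq) are the points with objective value $f^*$ in $\mathcal R$ and $\mathcal F$, respectively. Hence (3) holds if and only if the two solution sets coincide. It amounts to replacing "$<f^*$" by "$\le f^*$" for the infeasible points in [4, Assumption 4]. It is automatic when there are no lower-level inequalities. More generally, it holds if the points with $h^{ineq}(x,y)<0$ are dense in $\mathcal Y(x)$ for every $x$, since then $\mathcal R=\mathcal F$.

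**Remark 2** Under Assumption 3, it suffices to have **P.2**–**P.4** at the pairs stored by the algorithm. Only the construction of $z$ in Lemma 2 changes. Decrease $\delta$ so that $\delta\le\delta_x$ and $L\delta\le\eta$, where $L$ belongs to $(\bar x,\bar y)$. Assumption 3 then provides $z\in\mathcal S(x^i)\cap\mathcal B_\eta(\bar y)$, and again $G(x^i,z)>\varepsilon$.

**Remark 3** As in [4], Step 1 presupposes that a feasible (LBP-eq) attains its infimum. Lemma 2 uses only that the iterates are feasible in (LBP-eq). The conclusions about accumulation points therefore also hold if Step 1 is solved with optimality gaps that tend to zero.

### 3.3 Limits of the convergence result

In [4, Theorem 1], conclusion (b) is stated without condition (3). The following example satisfies all hypotheses of that theorem and shows that (3) cannot be omitted. It uses a non-closed feasible set of the kind found in [7].

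**Example 1** Use the maximum norm, and let

$$
\mathcal X=[-1,1],\quad \bar{\mathcal Y}=[-2,2]\times[0,1],\quad f(x)=x(1-x),
$$

$$
g(x,y)=1,\quad h^{eq}(x,y)=y_1-x,\quad h^{ineq}(x,y)=y_1+y_2.
$$

Then $\mathcal S(x)=\{x\}\times[0,1]$ for $|x|\le2$. For $x\in\mathcal X$ and $y\in\mathcal S(x)$, we have $G(x,y)=-x-y_2$. Thus $\mathcal F=(0,1]$, $\mathcal R=[0,1]$ and $f^*=0$. The only global solution of (GSIP-eq) is $x=1$.

Assumptions 1 and 2 hold, and so does Assumption 3 with $L=\delta_x=1$. The sets $\mathcal T=\mathcal B_{|x-\hat x|}(\hat y)$ and $\mathcal U=[-2,2]$ satisfy **P.1**–**P.4**.

For $x^d<0$, the unique maximizer in Step 2 is $y^d=(x^d,0)$. Constraint $(C_d)$ asks for $w_2\in[0,1]$ with $-x\le w_2\le|x-x^d|$. On $[x^d,1]$, this is equivalent to $x\ge x^d/2$. The function $f$ is negative and increasing on $[-1,0)$ and nonnegative on $[0,1]$. By induction, the feasible set in iteration $i$ is $[-2^{-i},1]$, and its unique minimizer is $x^i=-2^{-i}$. The iterates converge to the infeasible point $0$.

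The same failure can occur at finite termination. With $f(x)=x^2$, all hypotheses still hold, and the algorithm returns the infeasible point $x^0=0$.

The uniformity in **P.3** cannot be omitted either, even for conclusion (a).

**Example 2** In Example 1, keep $f(x)=x(1-x)$ and use $\mathcal T=\mathcal B_{L(\hat x)|x-\hat x|}(\hat y)$ with $L(\hat x)\ge1$. All hypotheses remain valid, except that $\delta$ in **P.3** may depend on $\hat x$. On $[x^d,1]$, constraint $(C_d)$ becomes

$$
x\ge \frac{L(x^d)}{1+L(x^d)}\,x^d.
$$

Let $a_i:=-\tfrac12-2^{-i-1}$, and set $L(a_i):=2^{i+1}+1$ for $i\ge0$ and $L:=1$ elsewhere. For $x^d=a_i$, the right-hand side equals $a_{i+1}$. Since $x^0=a_0$, we obtain $x^i=a_i\to-\tfrac12\notin\mathcal R$.

## 4 Conclusion

Convergence of the algorithm of Zingler, Lipow and Mitsos rests on two facts. No point of the relaxed feasible set is ever removed, and every other point has a neighborhood that is visited at most once. The first fact is immediate from **P.2**, and the second follows by applying estimate (2) twice.

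Under the original hypotheses, returned points and accumulation points therefore solve the relaxed problem and attain the infimum of the GSIP. They solve the GSIP itself when the Slater condition extends to infeasible points on the optimal level set. Example 1 shows that they can be infeasible otherwise.
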